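# Rectangular random Toeplitz matrices without moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $N\times n$ Toeplitz matrix, $N\ge n\ge2$, generated by an exchangeable (for instance i.i.d.) sequence. Conditionally on the unordered sample, we determine the expected width of the spectrum of $T^TT$ up to absolute constants. This gives a necessary and sufficient condition for the condition number of $T$ to tend to one. For symmetric i.i.d. entries we also obtain two-sided estimates for the lower edge of the spectrum. No integrability is required, and heavy tails turn out to help. For a fixed symmetric law with tails of order $t^{-\alpha}$, $1<\alpha<2$, and $n\to\infty$, the condition number tends to one in probability exactly when $N\gg n(\log n)^{2-2/\alpha}$. The smallest singular value is asymptotic to the Euclidean norm of the sample exactly when $N\gg n(\log n)^{\alpha-1}$.

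## 1 Introduction

**Background.** A square random Toeplitz matrix with light-tailed standardized entries has norm of order $\sqrt{n\log n}$. This was shown by Meckes [13] and refined by Adamczak [1] and by Sen and Virág [18]. In [2] Adamczak studied $N\times n$ matrices generated by independent standardized variables with a bounded moment of order greater than two. He proved that $N^{-1/2}T$ is almost an isometry when $N\gg n\log n$. Under the same moment condition, Onatski [16] found the exact asymptotics of the norm when $N/n\le(\log N)^\beta$, $\beta<1$. Onatski and Kargin [17] proved that the smallest singular value of a Gaussian matrix with proportional dimensions is $o(\sqrt N)$.

For infinite variance, the results we know of concern square matrices [4, 6], the maximum of the periodogram [14], or a fixed number of sample autocorrelations [7].

It is pointed out in [2] that the almost isometry property can fail under a variance assumption alone, because all the entries may vanish. This example only shows that $\sqrt N$ may be the wrong scale. We therefore ask a question which needs no normalization: *for an arbitrary distribution of the entries, how tall must $T$ be for its condition number to be close to one?* We answer it for all exchangeable sequences.

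**Notation and the main results.** Throughout, $N\ge n\ge2$ and
$$T=[X_{i-j}]_{i\le N,\,j\le n},\qquad M=N+n-1,\qquad K=N/n,\qquad p=\max(1,\log n).$$
The vector $X$ is indexed by the set of *positions* $\mathcal I=\{1-n,\dots,N-1\}$. We write $s_{\max},s_{\min}$ for the extreme singular values of $T$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c,C$ and the constants implicit in $\asymp$ are positive and absolute.

For a finite array $v$ and $s\ge0$ put
$$\|v\|_{(s)}=\max_{x\in\mathcal B_s}\sum_i|v_i|x_i,\qquad \mathcal B_s=\Big\{x:\ 0\le x_i\le1,\ \sum_ix_i^2\le s\Big\}.$$
These norms are familiar from the theory of Rademacher sums [15]. If $v^*$ is the nonincreasing rearrangement of $(|v_i|)$, then for integers $s\ge1$,
$$\|v\|_{(s)}\asymp\sum_{i\le s}v_i^*+\sqrt s\Big(\sum_{i>s}v_i^{*2}\Big)^{1/2}.$$
We denote the array $(a_rb_s)_{r,s}$ by $a\otimes b$.

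Let $a\in\mathbb R^M$; we call its indices *labels*. A *random arrangement* of $a$ is the sequence $X_i=a_{\pi(i)}$, where $\pi$ is a uniform bijection from positions to labels. A *signed arrangement* is $X_i=\varepsilon_ia_{\pi(i)}$, with independent Rademacher signs. An exchangeable sequence is a random arrangement conditionally on its order statistics. A symmetric i.i.d. sequence is a signed arrangement conditionally on $X^*$.

**Theorem 1.1.** *Let $X$ be a random arrangement of $a\in\mathbb R^M$, and set*
$$\mathcal R(a)=\frac1K\Big[\Big(\sum_ra_r\Big)^2+\|a\|_{(p)}^2+\|a\otimes a\|_{(Kp)}\Big].$$
*Then*
$$c\,\mathcal R(a)\le\mathbb E(s_{\max}^2-s_{\min}^2)\le2\,\mathbb E\big\|T^TT-|a|^2\mathrm{Id}\big\|\le C\,\mathcal R(a).$$

One always has $s_{\min}\le|X|$. The gap between these two quantities obeys a different formula.

**Theorem 1.2.** *Let $X$ be a signed arrangement of $a\in\mathbb R^M$. Put $a^{[k]}=(a_1^*,\dots,a_k^*,0,\dots,0)$ and*
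$$\mathcal L(a)=\min_{0\le k\le M}\Big[\sum_{r>k}a_r^{*2}+\frac1K\|a^{[k]}\otimes a\|_{(Kp)}\Big].$$
*Then $\mathbb E(|a|^2-s_{\min}^2)\asymp\mathcal L(a)$.*

The first corollary answers our question.

**Corollary 1.3.** *Consider any sequence of dimensions $N\ge n\ge2$ and of exchangeable vectors $X$ with $\mathbb P(X=0)\to0$. The following convergences in probability are equivalent:*

1. $s_{\max}/s_{\min}\to1$;
2. $\big\||X|^{-2}T^TT-\mathrm{Id}\big\|\to0$;
3. $\displaystyle\rho(X):=\sqrt{\frac nN}\ \frac{|\sum_iX_i|+\|X\|_{(p)}}{|X|}\to0.$

For symmetric i.i.d. entries, the theorem of [2] survives with no integrability at all.

**Corollary 1.4.** *Let $X_i$ be i.i.d. and symmetric, and let $\epsilon,\delta\in(0,1)$. If $N\ge C(\epsilon\delta)^{-2}n\log n$, then with probability at least $1-\delta$,*
$$(1-\epsilon)|X||x|\le|Tx|\le(1+\epsilon)|X||x|\qquad\text{for all }x\in\mathbb R^n.$$

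**Corollary 1.5.** *Let $X_i$ be i.i.d. with a fixed symmetric law, and let $n\to\infty$. Assume either that $0<\mathbb EX_0^2<\infty$, or that $t^\alpha\mathbb P(|X_0|>t)$ is bounded away from $0$ and $\infty$ for $t\ge1$, where $0<\alpha<2$. Each convergence below holds in probability if and only if $N/n$ divided by the corresponding entry tends to infinity.*

| Law | $s_{\min}/\lvert X\rvert\to1$ | $s_{\max}/s_{\min}\to1$ |
|---|---|---|
| finite variance | $\log n$ | $\log n$ |
| $1<\alpha<2$ | $(\log n)^{\alpha-1}$ | $(\log n)^{2-2/\alpha}$ |
| $\alpha=1$ | $\log\log n$ | $(\log\log n)^2$ |
| $0<\alpha<1$ | $1$ | $1$ |

The theorems are proved in Sections 2 and 3, and the corollaries in Section 4. Standard tools are collected in the Appendix.

**Discussion of the estimates.** For Rademacher entries, the last two terms of $\mathcal R$ are of order $n\log n$ and $\sqrt{Nn\log n}$, and both occur in the argument of [2]. By Corollaries 1.4 and 1.5, laws with finite variance require the tallest matrices among all nonzero symmetric laws. For $1\le\alpha<2$ there is also an intermediate range of dimensions, absent in the finite variance case. In this range $s_{\min}/|X|\to1$, although $T/|X|$ is not an almost isometry.

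The square roots of the entries in the last column are the logarithmic factors known from stable random Fourier series and heavy-tailed periodograms [12, 14].

**Further remarks.** As in [2], we treat the off-diagonal part of $T^TT$ as a chaos of order two. For the upper bound we use Latała's moment estimate for Rademacher chaoses [11] in place of a comparison with Gaussian variables. For the lower bounds we change the law of the signs by Riesz products, a classical device of Fourier analysis. The point is that shuffling the entries within short blocks makes products at distinct frequencies nonpositively correlated. Expressing averages over permutations through rearrangement invariant norms goes back to Kwapień and Schütt [10].

We prove Theorem 1.2 only with random signs. Independent entries with different laws, which are allowed in [2], are not covered here.

## 2 Proof of Theorem 1.1

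Write $T=\sum_{i\in\mathcal I}X_iA_i$, where $A_i$ is the indicator matrix of the $i$-th diagonal. Then
$$T^TT=D(X)+Q(X,X),\qquad D(x)=\sum_ix_i^2A_i^TA_i,\quad Q(x,y)=\sum_{i\ne j}x_iy_jA_i^TA_j.$$
Here $D(X)$ is the diagonal part of $T^TT$ and $Q:=Q(X,X)$ is its off-diagonal part. The matrices $A_i^TA_j$ are contractions and vanish when $|i-j|\ge n$. Moreover $A_i^TA_i=\mathrm{Id}$ except at $2(n-1)$ positions. Hence, for either kind of arrangement,
$$\mathbb E\big\|D(X)-|a|^2\mathrm{Id}\big\|\le2|a|^2/K.\tag{1}$$
Define
$$U(a,b)=\frac1K\big(\|a\|_{(p)}\|b\|_{(p)}+\|a\otimes b\|_{(Kp)}\big).$$
In each argument, $U$ is a seminorm invariant under permutations and changes of signs. Also $U(a,b)\ge|a||b|/K$.

**Proposition 2.1.** *Let $\sigma:\mathcal I\to\{1,\dots,M\}$ be either a uniform random map or a uniform random bijection. Put $X_i=\eta_ia_{\sigma(i)}$ and $Y_i=\eta_ib_{\sigma(i)}$. Assume either that the $\eta_i$ are independent Rademacher variables, independent of $\sigma$, or that $\eta_i\equiv1$ and $\sum a_r=\sum b_r=0$. Then*
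$$\mathbb E\|Q(X,Y)\|\le CU(a,b).$$

*Proof.* We begin with a random map. By decoupling (Proposition 5.4) and symmetrization, it suffices to estimate
$$\mathbb E\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_j'a_{\sigma(i)}b_{\sigma'(j)}A_i^TA_j\Big\|,$$
where primes denote independent copies. We may now assume that $a$ and $b$ are nonnegative and nonincreasing.

Let $q=2\lceil p/2\rceil\le3p$. Conditionally on $\sigma,\sigma'$, Proposition 5.2 bounds this expectation by a constant times the $L_q$ norm of
$$\sum_{|i-j|<n}\varepsilon_i\varepsilon'_ja_{\sigma(i)}b_{\sigma'(j)}.$$
Since $q$ is even, this norm is monotone in the nonnegative coefficients. Each pair with $|i-j|<n$ lies in one of the intervals $V_k=\mathcal I\cap(kn-2n,kn]$, $1\le k\le\lceil K\rceil$. Treating even and odd $k$ separately, we may assume that we have at most $2K$ disjoint intervals $V_k$, each of length at most $2n$.

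Put $\beta_{ij}=a_{\sigma(i)}b_{\sigma'(j)}$ if $i,j$ lie in the same interval, and $\beta_{ij}=0$ otherwise. By Proposition 5.3 it remains to bound the expectation of
$$\|\beta\|_{(p)}+\max_{x,y\in\mathcal B_p}\sum_{i,j}\beta_{ij}x_iy_j.\tag{2}$$

Let $\kappa=K/8$ and order the labels in $V_k$ as $\sigma_{(1)}\le\sigma_{(2)}\le\cdots$. Let $G_k$ be the largest $m$ with $\sigma_{(m)}<m\kappa$, or zero if there is none. Call the positions of the first $G_k$ labels *exceptional*. Define $G_k'$ and a second exceptional set in the same way from $\sigma'$. A single label is smaller than $m\kappa$ with probability at most $m/(8n)$. Thus for $i\in V_k$,
$$\mathbb P\big(\sigma_{(m)}<m\kappa\mid\sigma(i)\big)\le\binom{2n}{m-1}\Big(\frac m{8n}\Big)^{m-1}\le4(e/4)^m,$$
and so $\mathbb E(G_k\mid\sigma(i))\le C$.

For $i,j\in V_k$ put $\tilde\beta_{ij}=(1+\sqrt{G_k}+\sqrt{G'_k})\beta_{ij}$. There are at most $8M^2/K$ such pairs in total. For each of them, $(\sigma(i),\sigma'(j))$ is uniform and the additional weight has bounded conditional second moment. By Proposition 5.1(a), every decomposition $a\otimes b=v'+v''$ therefore gives
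$$\mathbb E\|\tilde\beta\|_{(p)}\le C\big(K^{-1}\|v'\|_1+\sqrt{p/K}\,|v''|\big).$$
Optimizing, we obtain
$$\mathbb E\|\tilde\beta\|_{(p)}\le CK^{-1}\|a\otimes b\|_{(Kp)}.\tag{3}$$

This controls the first term of (2). It also controls the part of the second term in which $i$ is exceptional. Indeed, $x_i\le1$, and the array equal to $y_j/\sqrt{G_k}$ for $i,j\in V_k$ with $i$ exceptional belongs to $\mathcal B_p$. The same argument applies when $j$ is exceptional for $\sigma'$.

For the remaining part, note that $m>G_k$ implies
$$a_{\sigma_{(m)}}\le\kappa^{-1}\int_{(m-1)\kappa}^{m\kappa}a_{\lceil t\rceil}\,dt.$$
If $x\in\mathcal B_s$, then the vector with coordinates $\int_{r-1}^rx_{\lceil t/\kappa\rceil}dt$ belongs to $\mathcal B_{\kappa s}$. Hence the vector $u_k$ of nonexceptional values $a_{\sigma(i)}$ in $V_k$ satisfies
$$\|u_k\|_{(s)}\le\kappa^{-1}\|a\|_{(\kappa s)}\le\frac8K\|a\|_{(p)}(1+Ks/p)^{1/2}.$$
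The analogous bound holds for $b$. With $s_k=\sum_{V_k}x_i^2$ and $t_k=\sum_{V_k}y_j^2$, the remaining part of (2) is at most
$$\frac{64}{K^2}\|a\|_{(p)}\|b\|_{(p)}\sum_k\Big(1+\frac{Ks_k}p\Big)^{1/2}\Big(1+\frac{Kt_k}p\Big)^{1/2}\le\frac CK\|a\|_{(p)}\|b\|_{(p)}.$$
This proves the proposition for random maps.

We pass to bijections by coupling sampling with and without replacement. Given a uniform map $\sigma$, choose one position uniformly from each nonempty fibre, and call the resulting set $\mathcal D$. Extend $\sigma|_{\mathcal D}$ uniformly to a bijection $\pi$, and put $g=\pi^{-1}\circ\sigma$.

By invariance under relabelling, $\pi$ is uniform and independent of $g$. The law of $g$ is invariant under conjugation by permutations of $\mathcal I$, and $\mathcal D$ is its set of fixed points. For $i\ne j$,
$$\gamma:=\mathbb P(i,j\in\mathcal D)\ge(1-1/M)(1-2/M)^{M-2}\ge c.$$
Let $X,Y$ be built from $\pi$ and $\tilde X,\tilde Y$ from $\sigma$, using the same $\eta$.

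In the signed case, averaging $Q(\tilde X,\tilde Y)$ over the signs outside $\mathcal D$ gives $Q(X1_{\mathcal D},Y1_{\mathcal D})$. Averaging this over $g$ gives $\gamma Q(X,Y)$, and Jensen's inequality finishes the proof.

In the unsigned case, $\tilde X_i=X_{g(i)}$ and $\tilde Y_j=Y_{g(j)}$. The probability $\mathbb P(g(i)=k,g(j)=l)$ depends only on the pattern of equalities among $i,j,k,l$. It is at most $C/M$ unless $(k,l)=(i,j)$. It is at most $C/M^2$ if $k,l\notin\{i,j\}$; for $k=l$ this follows from $\mathbb P(g(i)=g(j))=1/M$. Since $X$ and $Y$ sum to zero,
$$\mathbb E(\tilde X_i\tilde Y_j\mid\pi)=\gamma X_iY_j+r_{ij},\qquad
|r_{ij}|\le\frac CM(|X_i|+|X_j|)(|Y_i|+|Y_j|)+\frac C{M^2}|a||b|.$$
By Cauchy–Schwarz, $\sum_{0<|i-j|<n}|r_{ij}|\le C|a||b|/K$. Jensen's inequality again completes the proof. □

For the lower bounds assume for now that $N\ge3$. Put $\ell=\lceil n/20\rceil$ and $m=5\ell-3\le n$. Place consecutive blocks $I_1,J_1,I_2,J_2,\dots$ of length $\ell$ in $\{0,\dots,N-m\}$, using as many complete pairs as possible. The number of pairs is of order $K$. We call $(i,j)$ *linked* if $i\in I_k$ and $j\in J_k$ for some $k$.

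**Proposition 2.2.** *Let $X$ be a signed arrangement and $N\ge3$. Put $v_i=|X_i|$, $W_k=(\sum_{I_k}v_i^2)^{1/2}$ and $h_k(y)=\sum_{J_k}v_jy_j$. Then*
$$\mathbb E\|Q\|\ge c\,\mathbb E\max_{y\in\mathcal B_p}\sum_kW_kh_k(y),\tag{4}$$
$$\mathbb E\lambda_{\max}(-Q)\ge c\,\mathbb E\max_{y\in\mathcal B_p}\sum_kW_k\min(W_k,h_k(y)),\tag{5}$$
$$\mathbb E\|Q\|\ge c\,\mathbb E\max_{y\in\mathcal B_p}\sum_{(i,j)\ \mathrm{linked}}v_iv_jy_iy_j.\tag{6}$$

*Proof.* We may assume $a\ge0$, so that $X_i=\varepsilon_iv_i$. Condition on the set of labels in each block and on the labels at all other positions. The three maxima are now constant. Only the signs and the orders within the blocks remain random. Fix $y\in\mathcal B_p$ and regard its coordinates as attached to the labels, so that they are permuted together with the $v_i$.

Testing $Q$ on the complex unit vector $m^{-1/2}(e^{\mathrm il\theta}1_{l\le m})_l$ gives
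$$S_\theta=\sum_{i\ne j}w_{ij}X_iX_j\cos((i-j)\theta),\qquad \pm S_\theta\le\lambda_{\max}(\pm Q).$$
Here $w_{ij}=w_{ji}\in[0,1]$, and $w_{ij}=1-|i-j|/m$ for linked pairs. With $w=1-\ell/m\ge1/2$, our choice of $m$ gives $|w_{ij}-w|\le w/4$ for these pairs.

Let $\Theta=\{2\pi r/\ell:r\in\mathbb Z,\ 0\le r<\ell/2\}$, and write $\operatorname{av}$ for the average over $\Theta$. We use the densities
$$R_\theta=\prod_j\big(1+\varepsilon_jy_j\gamma_j(\theta)\big)$$
in the following two versions.

* **(A)** The product runs over $\bigcup J_k$. For $j\in J_k$ we put $\gamma_j(\theta)=\pm\operatorname{Re}(e^{-\mathrm ij\theta}z_k/|z_k|)$, where $z_k=\sum_{i\in I_k}X_ie^{\mathrm ii\theta}$ and $0/0=0$. The sign is the same for all $j$.
* **(B)** The product runs over all blocks, and $\gamma_j(\theta)=\cos(j\theta+\varphi)$ with one independent uniform phase $\varphi$.

Let $\mathbb E_\varepsilon$ denote the expectation over the signs and $\varphi$, and put $\Lambda=(\mathbb E_\varepsilon(\operatorname{av}R_\theta)^2)^{1/2}$. Averaging $R_\theta R_{\theta'}$ over the signs indexed by the product gives
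$$\prod_j\big(1+y_j^2\gamma_j(\theta)\gamma_j(\theta')\big).$$
If $\theta\ne\theta'$, the numbers $\gamma_j(\theta)\gamma_j(\theta')$ sum to zero over each block involved, and they do not depend on the orders within those blocks. Proposition 5.6 yields $\mathbb ER_\theta R_{\theta'}\le1$. If $\theta=\theta'$, the product is at most $e^p$. Hence
$$\mathbb E\Lambda^2\le1+e^p/|\Theta|\le41.$$
By Cauchy–Schwarz and Proposition 5.5, the variable $G=\operatorname{av}\mathbb E_\varepsilon R_\theta S_\theta$ satisfies
$$\pm G\le9\Lambda\,\mathbb E_\varepsilon\lambda_{\max}(\pm Q).\tag{7}$$

We will use the following observation three times. Suppose that $F\ge0$, that $H\ge0$ is a constant, and that
$$G'\le9\Lambda'\,\mathbb E_\varepsilon F,\qquad \mathbb E\Lambda'^2\le41,\qquad G'\le3H,\qquad \mathbb EG'\ge H/60.$$
Splitting according to whether $\Lambda'\le A$ gives $H/60\le9A\,\mathbb EF+123H/A^2$. Taking $A$ large, we get $\mathbb EF\ge cH$.

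Consider (A). Under the density $R_\theta$, the sign vectors on the sets $I_k\cup J_k$ and the individual signs elsewhere are independent and symmetric. The signs within $I_k$ remain independent. Only linked pairs and pairs within one $J_k$ therefore contribute to $G$. For the two choices of sign we obtain $G^\pm=\pm G_1+G_2$, where $|G_2|\le\sum_kh_k^2$ and
$$G_1=2\operatorname{av}\sum_k\sum_{j\in J_k}v_jy_j\,\mathbb E_\varepsilon\Big[\gamma_j\sum_{i\in I_k}w_{ij}X_i\cos((i-j)\theta)\Big].$$
In this formula $\gamma_j$ is taken with the plus sign. Put $H=\sum_kW_kh_k$. Then $|G_1|\le2H$.

The inner sum equals $w|z_k|\gamma_j$ up to an error whose $L_1$ norm is at most $wW_k/4$. If $z_k\ne0$, the mean of $\gamma_j^2$ over $J_k$ is at least $1/2$. Also $\mathbb E_\varepsilon|z_k|^4\le3W_k^4$, so $\mathbb E_\varepsilon|z_k|\ge W_k/\sqrt3$. Averaging over the orders gives
$$\mathbb EG_1\ge2w\Big(\frac1{2\sqrt3}-\frac14\Big)H\ge\frac H{30}.$$
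Since $G_1=(G^+-G^-)/2$, inequality (7) and the observation prove (4).

For (5), first scale $y$ down within each $J_k$ so that $h_k$ is replaced by $\min(h_k,W_k/60)$. For the new $y$ we have $|G_2|\le H/60$. The observation then applies to $-G^-=G_1-G_2$ and $F=\lambda_{\max}(-Q)$.

In version (B), set $y=0$ outside the blocks. Integration over $\varphi$ gives
$$G=\tfrac12\operatorname{av}\sum_{i\ne j}w_{ij}v_iv_jy_iy_j\cos^2((i-j)\theta).$$
All terms are nonnegative. Let $G'\le G$ be the contribution of linked pairs and their transposes, and let $H$ be the sum in (6). Then $G'\le H$ and $\mathbb EG'\ge3H/16$, which proves (6). □

For distinct labels $r,s$ write $r\to s$ if their positions are linked. Counting positions gives
$$\mathbb P(r\to s)\asymp1/K,\qquad \mathbb P(r'\to s'\mid r\to s)\le C/K\quad\text{for }(r',s')\ne(r,s).\tag{8}$$

**Proposition 2.3.** *If $X$ is a signed arrangement of $a$ and $N\ge3$, then*
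$$U(a,a)\le C\,\mathbb E\|Q\|+2|a|^2/K.$$

*Proof.* Assume $a\ge0$. Attach to the labels a vector $y$ attaining $\|a\|_{(p)}$. By (6) and (8),
$$\mathbb E\|Q\|\ge cK^{-1}(\|a\|_{(p)}^2-|a|^2).$$

Let $b$ be the array $(v_iv_j)$ restricted to linked pairs, and take $x\in\mathcal B_p$ indexed by these pairs. By Cauchy–Schwarz, the columns of $x$ with Euclidean norm at most one contribute to $\sum b_{ij}x_{ij}$ no more than the maximum in (4). The same holds for rows with $I_k$ and $J_k$ interchanged, and this interchange does not affect the expectation. At most $2p$ rows and columns remain. They contribute at most twice the maximum in (6). Thus $\mathbb E\|b\|_{(p)}\le C\,\mathbb E\|Q\|$.

Now let $(x_{rs})\in\mathcal B_{Kp}$ attain $\|a\otimes a\|_{(Kp)}$, and put $V=\sum_{r\to s}x_{rs}^2$. By (8), $\mathbb E(V\mid r\to s)\le1+Cp$. For a large absolute constant $A$ we therefore have $\mathbb P(V\le Ap\mid r\to s)\ge1/2$. Hence
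$$\mathbb E\|b\|_{(p)}\ge c\,\mathbb E\Big[1_{V\le Ap}\sum_{r\to s}a_ra_sx_{rs}\Big]\ge\frac cK\big(\|a\otimes a\|_{(Kp)}-|a|^2\big).\qquad\square$$

*Conclusion of the proof of Theorem 1.1.* Put
$$\Sigma=\sum_ra_r,\qquad\mu=\Sigma/M,\qquad a^0=a-\mu\mathbf 1,\qquad\Delta=s_{\max}^2-s_{\min}^2.$$
The middle inequality of the theorem is immediate.

*The upper bound.* Write $T=T_0+\mu\mathbf E$, where $\mathbf E$ is the matrix of ones. Since $\mu\mathbf1$ is an average of permutations of $a$, we have $U(a^0,a^0)\le4U(a,a)$. Thus (1) and Proposition 2.1 give
$$\mathbb E\big\|T_0^TT_0-|a^0|^2\mathrm{Id}\big\|\le CU(a,a).$$
Each column sum of $T_0$ is minus the sum of the $n-1$ entries missing from that column. Its second moment is therefore at most $n|a|^2/M$, and so $\mathbb E\|\mu\mathbf E^TT_0\|\le|\Sigma||a|/K$. Finally, $\mu^2\|\mathbf E\|^2\le\Sigma^2/K$ and $|a|^2-|a^0|^2=\Sigma^2/M$. Each of these terms is at most $C\mathcal R(a)$.

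*The lower bound.* Assume first that $N$ exceeds a large absolute constant. Order the labels so that $a_1\ge\dots\ge a_M$. Put $d_r=(a_r-a_{M+1-r})/2$ for $r\le M/2$, and $d_r=0$ otherwise. Let $P_r,P_r'$ be the positions of the labels $r$ and $M+1-r$. Exchanging these labels at random shows that $X$ has the law of
$$Y+\sum_r\varepsilon_rd_r(e_{P_r}-e_{P_r'}),$$
where $Y$ does not depend on $\varepsilon$. The part of $Q$ of degree two in $\varepsilon$ is
$$Q_2=\tfrac12\big(Q(\varepsilon)+Q(-\varepsilon)\big)-\mathbb E_\varepsilon Q,$$
so $\mathbb E\|Q_2\|\le2\,\mathbb E\|Q\|$.

Given $(P_r)$ and $\varepsilon$, the average of $Q_2$ over $(P'_r)$ equals
$$Q(Z,Z)-\sum_{r\ne s}\varepsilon_r\varepsilon_sd_rd_s(B_r+B_s^T-B_0).\tag{9}$$
Here $Z=\sum\varepsilon_rd_re_{P_r}$ is a signed arrangement of $d$. The matrices $B_r$ and $B_0$ are the conditional means of $Q(e_{P_r},e_{P'_s})$ and $Q(e_{P'_r},e_{P'_s})$. Their norms are at most $C/K$, since $P'_s$ is within distance $n$ of the other position with probability at most $C/K$. We have
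$$\sum_{r\ne s}\varepsilon_r\varepsilon_sd_rd_sB_r=\Big(\sum_s\varepsilon_sd_s\Big)\sum_r\varepsilon_rd_rB_r-\sum_rd_r^2B_r.$$
By Cauchy–Schwarz and Proposition 5.2, the sum in (9) has expected norm at most $C|d|\|d\|_{(p)}/K$. Proposition 2.3 now gives
$$U(d,d)\le C\,\mathbb E\|Q\|+C|d|\|d\|_{(p)}/K.$$
Since $\|d\|_{(p)}^2\le KU(d,d)$ and $|d|\le|a|$, it follows that
$$U(d,d)\le C\big(\mathbb E\|Q\|+|a|^2/K\big).$$

Let $\nu=a_{\lceil M/2\rceil}$. For $r\le M/2$, both $|a_r-\nu|$ and $|a_{M+1-r}-\nu|$ are at most $2d_r$. In every norm invariant under permutations and signs, we thus have $\|a^0\|\le2\|a-\nu\mathbf1\|\le8\|d\|$. Hence $U(a^0,a^0)\le64U(d,d)$.

Using $p^2\le M$ and $Kp\le M$, we also get
$$U(a,a)\le U(a^0,a^0)+3U(\mu\mathbf1,a)\le U(a^0,a^0)+6|\Sigma||a|/K.$$
All off-diagonal entries of $\mathbb EQ$ equal $N(\Sigma^2-|a|^2)/(M(M-1))$, so $\mathbb E\|Q\|\ge(\Sigma^2-|a|^2)/(8K)$. Finally $\|Q\|\le\Delta$, because $T^TT$ and its diagonal are both within $\Delta/2$ of the same scalar matrix. Altogether,
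$$\mathcal R(a)\le C_1\big(\mathbb E\Delta+|a|^2/K\big).\tag{10}$$

It remains to remove the last term. Normalize $|a|=1$. We may assume $K\mathcal R(a)<2C_1$, since otherwise (10) suffices. Testing $a\otimes a$ against a multiple of its absolute value gives
$$\min\big(\sqrt{Kp},\|a\|_\infty^{-2}\big)\le\|a\otimes a\|_{(Kp)}<2C_1.$$
As $N\to\infty$, the product $Kp$ tends to infinity uniformly in $n$. Thus $\|a\|_\infty^2\ge1/(2C_1)$ for large $N$.

Comparing the lengths of the first and last columns, we get
$$\Delta\ge\Big|\sum_{i=1-n}^{-1}(X_{i+N}^2-X_i^2)\Big|.$$
The joint law of the summands is invariant under changes of signs, so $\mathbb E\Delta$ is at least the expected maximum of their absolute values. The label of a largest entry in absolute value occupies a negative position with probability $(n-1)/M$. Given this, its partner has mean square at most $1/(M-1)$. Hence
$$\mathbb E\Delta\ge\frac{n-1}M\Big(\frac1{2C_1}-\frac1{M-1}\Big)\ge\frac cK\ge c'\mathcal R(a).$$

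Finitely many pairs $(N,n)$ remain. By compactness and homogeneity, it suffices to show that $\Delta$ cannot vanish for all arrangements of a nonzero $a$. Suppose that it does. Comparing the lengths of the first two columns shows that all $|a_r|$ are equal, say to one. In a monotone arrangement these columns have inner product at least $N-2$, so $N=2$. But then the inner product is $X_0(X_{-1}+X_1)$, which is nonzero when equal entries are put at the two ends. This is a contradiction. □

## 3 Proof of Theorem 1.2

We may assume that $a=a^*\ne0$.

*The upper bound.* Fix $k$ and write $X=Y+Z$, where $Y$ carries the first $k$ labels. Discarding the positive semidefinite Gram matrix generated by $Z$ gives
$$T^TT\succeq D(Y)+Q(Y,Y)+Q(Y,Z)+Q(Z,Y).$$
By (1) and Proposition 2.1,
$$\mathbb E(|a|^2-s_{\min}^2)\le\sum_{r>k}a_r^2+CU(a^{[k]},a).\tag{11}$$
Let $k$ attain $\mathcal L(a)$. If $\min(k,p)\le K$, then
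$$\|a^{[k]}\|_{(p)}\|a\|_{(p)}\le\|a^{[k]}\|_{(K)}\|a\|_{(p)}\le\|a^{[k]}\otimes a\|_{(Kp)},$$
and the right-hand side of (11) is at most $C\mathcal L(a)$.

If $k,p>K$, apply the same argument with $k_0=\lfloor K\rfloor$ in place of $k$. By Proposition 5.1, the additional tail is
$$\sum_{k_0<r\le k}a_r^2\le\frac1{k_0}\|a^{[k]}\|_{(k_0)}^2\le\frac2K\|a^{[k]}\otimes a\|_{(Kp)}\le2\mathcal L(a).$$

*The lower bound.* The first column has mean squared length $N|a|^2/M$, and $D(X)\preceq|a|^2\mathrm{Id}$. Therefore
$$\mathbb E(|a|^2-s_{\min}^2)\ge\max\big(|a|^2/(4K),\ \mathbb E\lambda_{\max}(-Q)\big).\tag{12}$$
Since $\mathcal L(a)\le|a|^2$, this settles the case $N=2$. For $N\ge3$ we construct a test vector for (5). In what follows, $r$ and $s$ range over the labels of positive entries.

For $t>0$ define
$$g_r=\frac1K\sum_s\min\Big(\frac{a_s}{a_r},\frac{a_s^2}t\Big),\qquad H=\sum_ra_r^2\min(1,g_r).$$
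The numbers $g_r$ are nondecreasing in $r$. As a function of $t$, $H$ is positive, continuous, bounded and nonincreasing. We can thus choose $t$ so that $H=tp$.

Let $k$ be the number of indices with $g_r\le1$. For $u\ge0$ and $z\in[0,1]$ we have $uz\le tz^2+\min(u,u^2/t)$. Consequently,
$$\mathcal L(a)\le\sum_{r>k}a_r^2+tp+\sum_{r\le k}a_r^2g_r=2H.\tag{13}$$

Set
$$x_{rs}=\frac{\min(1,a_ra_s/t)}{\max(1,g_r)}.$$
Then $\sum_sa_sx_{rs}=Ka_r\min(1,g_r)$, so $\sum_{r,s}a_ra_sx_{rs}=KH$. Since $x_{rs}\ge x_{sr}$ for $r<s$,
$$\sum_{r<s}a_ra_sx_{rs}\ge\tfrac12(KH-|a|^2).\tag{14}$$
We claim that
$$\sum_{r,s}x_{rs}^2\le Kp,\qquad\sum_sa_sx_{rs}\le Ka_r,\qquad\sum_{r:\,r<s}x_{rs}\le K.\tag{15}$$
The first bound follows from $x_{rs}\le a_ra_s/t$, and the second was just shown. For the third, put $\omega_r=\min(a_r/\sqrt t,a_r^2/t)$ and $\Omega=K^{-1}\sum_r\omega_r$. If $a_r\le\sqrt t$, then $g_r\ge\Omega$ and $a_ra_s/t\le\omega_r$ for $s>r$. If $a_r>\sqrt t$, then $g_r\ge\Omega/\omega_r$. In both cases $x_{rs}\le\omega_r/\Omega$ for $r<s$, and summing over $r$ proves the claim.

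Call a pair $r<s$ with $r\to s$ *good* if
$$\sum_{r'\to s'}x_{r's'}^2\le Ap,\qquad
\sum_{s'>r,\ r\to s'}a_{s'}x_{rs'}\le Aa_r,\qquad
\sum_{r'<s,\ r'\to s}x_{r's}^2\le A.$$
By (8), (15) and $a_s\le a_r$, the conditional means of these sums given $r\to s$ are at most $Cp$, $Ca_r$ and $C$. For a large absolute constant $A$, the pair is therefore good with conditional probability at least $1/2$.

Put $\tilde x_{rs}=x_{rs}/A$ for good pairs and $\tilde x_{rs}=0$ otherwise. Attach to the label $s$ the weight $y_s=(\sum_r\tilde x_{rs}^2)^{1/2}$. The first and third conditions give $y\in\mathcal B_p$.

Consider the sum of $a_ra_s\tilde x_{rs}$ over the labels placed in $I_k\times J_k$. It is at most $W_kh_k(y)$ by Cauchy–Schwarz, and at most $W_k^2$ by the second condition. Hence (5), (8) and (14) give
$$\mathbb E\lambda_{\max}(-Q)\ge c\,\mathbb E\sum_{r<s}a_ra_s\tilde x_{rs}\ge c'\big(H-|a|^2/K\big).$$
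Together with (12) and (13), this proves the theorem. □

## 4 Proofs of the corollaries

*Proof of Corollary 1.3.* Condition on the order statistics $a\ne0$ and normalize $|a|=1$. Take the decomposition $a=v'+v''$ of Proposition 5.1(a) for $s=p$. Writing $a\otimes a=v'\otimes v'+(v'\otimes v''+v''\otimes a)$, we get
$$\|a\otimes a\|_{(Kp)}\le\|a\|_{(p)}^2+2\sqrt K\|a\|_{(p)}.$$
Thus
$$\rho^2/2\le\mathcal R(a)\le2\rho^2+2\rho.\tag{16}$$
Theorem 1.1 and Markov's inequality show that condition 3 implies condition 2, which clearly implies condition 1.

For the remaining implication we need the bound
$$\mathbb Es_{\max}^4\le C(1+\rho)^4.\tag{17}$$
Since $\|\mu\mathbf E\|\le\rho$, it suffices to consider $T_0$. Apply the coupling from Proposition 2.1 to $a^0$, and let $\tilde T$ be generated by the resulting i.i.d. sequence. With $\tau=\mathbb P(i\in\mathcal D)=1-(1-1/M)^M$, we have
$$\mathbb E(\tilde T\mid\pi)=\Big(\tau-\frac{1-\tau}{M-1}\Big)T_0,$$
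and the factor exceeds $2/5$. Proposition 2.1 gives $\mathbb E\|\tilde T\|^2\le1+C\mathcal R(a)$. Jensen's inequality and the Hoffmann-Jørgensen inequality (Proposition 5.4) now give (17).

Suppose that $\rho\ge\epsilon>0$. By Theorem 1.1, (16), (17) and the Paley–Zygmund inequality, $\Delta\ge c\rho^2$ with probability at least some $c_\epsilon>0$. By (17), $s_{\max}^2\le C_\epsilon\rho^2$ outside an event of probability $c_\epsilon/2$. Hence
$$1-s_{\min}^2/s_{\max}^2\ge c/C_\epsilon$$
with conditional probability at least $c_\epsilon/2$. Condition 1 therefore forces $\mathbb P(\rho\ge\epsilon)\to0$. □

*Proof of Corollary 1.4.* The assertion is trivial when $X=0$. Given $X^*\ne0$, symmetry and the bound $\|X\|_{(p)}\le\sqrt p|X|$ give $\mathbb E\rho^2\le4p/K$. By Theorem 1.1 and (16),
$$\mathbb E\big\||X|^{-2}T^TT-\mathrm{Id}\big\|\le C\big(\sqrt{p/K}+p/K\big).$$
It remains to apply Markov's inequality. □

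*Proof of Corollary 1.5.* By symmetry, $|\sum X_i|/|X|$ is bounded in probability, while $\|X\|_{(p)}\ge|X|$. By Corollary 1.3, the condition number tends to one if and only if
$$\|X\|_{(p)}^2/(K|X|^2)\to0.$$
Both $1-s_{\min}^2/|X|^2$ and $\mathcal L(X)/|X|^2$ lie in $[0,1]$. Theorem 1.2 therefore shows that $s_{\min}/|X|\to1$ if and only if $\mathcal L(X)/|X|^2\to0$. In the rest of the proof, constants may depend on the law.

Suppose that the variance is finite. Choose $A$ so that, with probability tending to one, the entries larger than $A$ in absolute value carry at most a quarter of $|X|^2$. We may also assume that $\|X\|_1\asymp|X|^2\asymp M$. Testing against a constant vector gives $\|X\|_{(p)}\asymp\sqrt p|X|$.

Taking $k=M$ gives $\mathcal L(X)\le\sqrt{p/K}|X|^2$. Conversely, if $\sum_{r>k}X_r^{*2}<|X|^2/2$, then $\|X^{[k]}\|_1\ge|X|^2/(4A)$. Testing against the constant array $\sqrt{Kp}/M$ then gives
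$$K^{-1}\|X^{[k]}\otimes X\|_{(Kp)}\ge c\sqrt{p/K}\,|X|^2.$$
Thus $\mathcal L(X)\asymp\min(1,\sqrt{p/K})|X|^2$, which proves the first row of the table.

Now consider tails of index $\alpha$. Represent uniform order statistics as ratios of partial sums of exponential variables. By the strong law of large numbers, outside an event of arbitrarily small probability $\delta$, the $r$-th of them is of order $r/M$ simultaneously for all $r$. With constants depending also on $\delta$, we then have $X_r^*\le C(M/r)^{1/\alpha}$ for all $r$, and the reverse inequality for $r\le cM$. Consequently $|X|\asymp X_1^*\asymp M^{1/\alpha}$, and by Proposition 5.1,
$$\frac{\|X\|_{(s)}}{|X|}\asymp f(s):=\sum_{r\le s}r^{-1/\alpha},\qquad1\le s\le M.$$
Hence the condition number tends to one exactly when $f(p)^2/K\to0$. Moreover, for every $k\ge1$,
$$c\min\Big(1,\frac{f(Kp)}K\Big)\le\frac{\mathcal L(X)}{|X|^2}\le C\Big(k^{1-2/\alpha}+k\,\frac{f(Kp)}K\Big).$$
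So $s_{\min}/|X|\to1$ exactly when $f(Kp)/K\to0$. For $\alpha>1$, $\alpha=1$ and $\alpha<1$, the function $f(s)$ has order $s^{1-1/\alpha}$, $\log(es)$ and $1$, respectively. This gives the remaining rows. □

## 5 Appendix

We state here the standard facts used above, with short proofs or references.

**Proposition 5.1.** *The norms $\|\cdot\|_{(s)}$ have the following properties.*

*(a) $\|v\|_{(s)}=\min\{\|v'\|_1+\sqrt s|v''|:v=v'+v''\}$. The minimum is attained with $|v'_i|,|v''_i|\le|v_i|$.*

*(b) $\|v\|_{(1)}=|v|$, and $\|v\|_{(s)}\le\|v\|_{(\lambda s)}\le\sqrt\lambda\|v\|_{(s)}$ for $\lambda\ge1$.*

*(c) $\|u\|_{(s)}\|v\|_{(t)}\le\|u\otimes v\|_{(st)}$.*

*(d) For an integer $k\ge1$, $\|v\|_{(k)}$ lies between the maximum and the sum of $\sum_{i\le k}v_i^*$ and $\sqrt k(\sum_{i>k}v_i^{*2})^{1/2}$.*

*Proof.* Part (a) is the formula for the support function of an intersection of convex bodies, followed by coordinatewise truncation. Parts (b) and (c) follow by scaling and multiplying test vectors. In (d), only the lower bound involving the tail $w=(v_i^*)_{i>k}\ne0$ needs an argument. If $\sqrt kv_k^*\le|w|$, test against $\sqrt kw/|w|$. Otherwise $\|v\|_{(k)}\ge kv_k^*\ge\sqrt k|w|$. □

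**Proposition 5.2.** *Let $B_r$ be $n\times n$ contractions, $c_r\ge0$, and let each $\chi_r$ be a product of variables from one Rademacher sequence. For $q=2\lceil p/2\rceil$,*
$$\Big(\mathbb E\Big\|\sum c_r\chi_rB_r\Big\|^q\Big)^{1/q}\le e\Big\|\sum c_r\chi_r\Big\|_{L_q}.$$
*If $\chi_r=\varepsilon_r$, the right-hand side is at most $C\|c\|_{(p)}$.*

*Proof.* Let $W$ be the matrix sum and expand $\mathbb E\operatorname{tr}(WW^T)^{q/2}$. Mixed moments of the $\chi_r$ are nonnegative, and each trace is at most $n\le e^q$. The last assertion follows from Proposition 5.1(a) and Khintchine's inequality. □

The next estimate follows from Latała's theorem [11]; see also [3, Theorem 3.2].

**Proposition 5.3.** *For a real array $\beta$, independent Rademacher sequences $\varepsilon,\varepsilon'$ and $q\ge2$,*
$$\Big\|\sum\beta_{ij}\varepsilon_i\varepsilon'_j\Big\|_{L_q}\le C\Big(\|\beta\|_{(q)}+\max_{x,y\in\mathcal B_q}\sum|\beta_{ij}|x_iy_j\Big).$$

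The decoupling and Hoffmann-Jørgensen inequalities can be found in [8, Theorem 3.1.1 and Section 1.2].

**Proposition 5.4.** *Let $\xi_i$ be independent, let $(\xi'_i)$ be an independent copy, and let $h_{ij}$ be integrable kernels with values in a finite-dimensional normed space. Then*
$$\mathbb E\Big\|\sum_{i\ne j}h_{ij}(\xi_i,\xi_j)\Big\|\le C\,\mathbb E\Big\|\sum_{i\ne j}h_{ij}(\xi_i,\xi'_j)\Big\|.$$
*If $S$ is a sum of independent centered vectors of norm at most $b$, then*
$$(\mathbb E\|S\|^4)^{1/4}\le C\big((\mathbb E\|S\|^2)^{1/2}+b\big).$$

**Proposition 5.5.** *Let $F=\lambda_{\max}(\sum_{i<j}\varepsilon_i\varepsilon_jB_{ij})$, where the $B_{ij}$ are symmetric matrices of trace zero. Then $F\ge0$ and $\|F\|_{L_2}\le9\,\mathbb EF$.*

*Proof.* Nonnegativity follows from the trace condition. Let $P$ be the noise operator on the discrete cube with correlation $1/\sqrt3$. Convexity and homogeneity give $PF\ge F/3$. Bonami's inequality [5] states that $\|PF\|_{L_4}\le\|F\|_{L_2}$. Hence $\|F\|_{L_4}\le3\|F\|_{L_2}$, and Hölder's inequality concludes the proof. □

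The last fact is a consequence of the negative association of permutation distributions [9].

**Proposition 5.6.** *Let $h_1,\dots,h_\ell\in[-1,1]$ sum to zero, let $c_r\in[0,1]$, and let $\tau$ be a uniform permutation. Then $\mathbb E\prod_r(1+c_rh_{\tau(r)})\le1$.*

## References

[1] Adamczak R. *A few remarks on the operator norm of random Toeplitz matrices.* J. Theoret. Probab., 2010, 23, 85–108.

[2] Adamczak R. *On the operator norm of random rectangular Toeplitz matrices.* In High Dimensional Probability VI, Birkhäuser, 2013.

[3] Adamczak R., Latała R. *Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails.* arXiv:1007.1431.

[4] Biswas R., Sen A. *Limiting eigenvalue distribution of heavy-tailed Toeplitz matrices.* arXiv:2304.12564.

[5] Bonami A. *Étude des coefficients de Fourier des fonctions de $L^p(G)$.* Ann. Inst. Fourier, 1970, 20, 335–402.

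[6] Bose A., Hazra R. S., Saha K. *Spectral norm of circulant type matrices with heavy tailed entries.* Electron. Commun. Probab., 2010, 15, 299–313.

[7] Davis R., Resnick S. *Limit theory for the sample covariance and correlation functions of moving averages.* Ann. Statist., 1986, 14, 533–558.

[8] de la Peña V. H., Giné E. *Decoupling. From Dependence to Independence.* Springer, 1999.

[9] Joag-Dev K., Proschan F. *Negative association of random variables with applications.* Ann. Statist., 1983, 11, 286–295.

[10] Kwapień S., Schütt C. *Some combinatorial and probabilistic inequalities and their application to Banach space theory.* Studia Math., 1985, 82, 91–106.

[11] Latała R. *Tail and moment estimates for some types of chaos.* Studia Math., 1999, 135, 39–53.

[12] Marcus M. B., Pisier G. *Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes.* Acta Math., 1984, 152, 245–301.

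[13] Meckes M. W. *On the spectral norm of a random Toeplitz matrix.* Electron. Commun. Probab., 2007, 12, 315–325.

[14] Mikosch T., Resnick S., Samorodnitsky G. *The maximum of the periodogram for a heavy-tailed sequence.* Ann. Probab., 2000, 28, 885–908.

[15] Montgomery-Smith S. J. *The distribution of Rademacher sums.* Proc. Amer. Math. Soc., 1990, 109, 517–522.

[16] Onatski A. *Precise asymptotics for the norm of large random rectangular Toeplitz matrices.* arXiv:2509.04349.

[17] Onatski A., Kargin V. *The smallest singular value of large random rectangular Toeplitz and circulant matrices.* arXiv:2412.17091.

[18] Sen A., Virág B. *The top eigenvalue of the random Toeplitz matrix and the sine kernel.* Ann. Probab., 2013, 41, 4050–4079.
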